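# Beating Finite Automata at Matching Pennies in Polynomial Time with Almost Linearly Many Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Fortnow and Whang gave a polynomial-time strategy for repeated Matching Pennies that loses polynomially many rounds against any deterministic finite automaton. We give a deterministic polynomial-time strategy that loses only $n^{1+o(1)}$ rounds against every deterministic automaton with $n$ states, without knowing $n$. The exponent is optimal. In an arbitrary fixed finite game, the same strategy plays a one-round best reply to such an automaton in all but $n^{1+o(1)}$ rounds.

## 1 Introduction

In Matching Pennies, two players each show a coin, and Player I wins if the faces agree. Suppose the game is repeated forever and Player II is a deterministic finite automaton with $n$ states. If Player I knew the automaton, he would win every round. He knows neither the automaton nor its size, he cannot reset it, and each of his moves affects what it does next. How many rounds must he lose?

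With unlimited computation he needs to lose very few. The halving algorithm [BF72, Lit88] takes a majority vote among the automata consistent with the play so far, and loses $O(n\log n)$ rounds. The advantage of a strong player over an automaton has been studied by Gilboa and Samet [GS89], Ben-Porath [Ben93], Neyman [Ney97], and Neyman and Okada [NO00]. The vote, however, ranges over $n^{\Theta(n)}$ automata.

Fortnow and Whang [FW94] showed that an efficient player can also learn to win. Adapting the homing sequences of Rivest and Schapire [RS93], they built a polynomial-time strategy that dominates all deterministic finite automata in Matching Pennies and converges in polynomially many rounds. They did not optimize the polynomial; multiplying out the estimates in their proof gives $O(n^9)$ losses. Freund, Kearns, Mansour, Ron, Rubinfeld and Schapire [FKM+95] went on to give efficient strategies for other games and other kinds of opponents. Ron and Rubinfeld [RR97] showed how to learn automata of small cover time without a reset. We know of no earlier polynomial-time strategy with a subquadratic number of losses against all automata.

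We show that efficiency costs nothing in the exponent. There is a deterministic polynomial-time strategy that loses at most
$$n\cdot 2^{O(\sqrt{\log n\,\log\log n})}=n^{1+o(1)}$$
rounds against every deterministic $n$-state automaton, and never loses after round $n^{2+o(1)}$ (Theorem 3.2). In the terms of Fortnow and Whang, it is dominant and converges in an almost linear number of rounds (Theorem 3.3). None of these three exponents can be lowered, even with randomness and unlimited computation (Theorem 3.4).

There is a specific obstacle at $n^2$ losses. Each state has a winning continuation, and one might try simply to learn these continuations. But if the automaton jumps to a random state whenever Player I loses, it can force $\Omega(n^2)$ losses (Theorem 3.5). A subquadratic strategy must therefore also exploit the transitions that follow a loss.

Our strategy plays in episodes, each of which is a walk down a decision tree. Against a deterministic automaton, a fixed decision tree has at most $n$ possible outcomes. If every move agreed with a majority of the remaining possible states, an episode would contain at most $\log n$ losses. The difficulty is that these majorities come to light gradually, and revising a move invalidates what was learned after that move. Revisions at $\log n$ nested scales can multiply the work by a power of $n$. We use only $O(\sqrt{\log n/\log\log n})$ scales. Within a scale, we make a move permanent as soon as enough states support it, even if they may be a small minority. Each scale then costs a polylogarithmic factor, and each episode contains $n^{o(1)}$ losses.

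Several ingredients are borrowed.

- Winning continuations come from [FW94]. Keeping a separate learner for each response to an experiment comes from [RS93].
- Growing a tree and returning to its root after each novelty is the parsing idea of Ziv and Lempel [ZL78], used for control by Farias, Moallemi, Van Roy and Weissman [FMVW10].
- Our subroutine for words uses longest matching suffixes, as in Ehrenfeucht and Mycielski [EM92], and a count of subwords going back to Morse and Hedlund [MH38]. See Kosoy [Kos26] for recent mistake bounds on sequences that do not react to the predictor.
- The accounting uses the heavy and light edges of Sleator and Tarjan [ST83]. Starting afresh at weight thresholds resembles rebuilding in dynamic data structures [Ove83].

The new part is the multilevel structure and its analysis. Section 5 lists some questions that remain.

## 2 Definitions and Preliminaries

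We work in the model of [FW94]. Logarithms have base two, and $\varepsilon$ is the empty word.

### 2.1 Stage games

A stage game has finite action sets $S_{\rm I}$ and $S_{\rm II}$, and a payoff function $u_{\rm I}$ for Player I. Player II's payoffs play no role here. We write $k=|S_{\rm II}|$. The game is fixed, and constants may depend on it.

For each $b\in S_{\rm II}$, fix a *best reply* $\beta(b)\in S_{\rm I}$, an action maximizing $u_{\rm I}(\cdot,b)$. A game is *of Matching Pennies type* if $u_{\rm I}(\beta(b),b)$ is the same for every $b$. In Matching Pennies itself, Player I *wins* and receives $1$ if the two actions agree. Otherwise he *loses* and receives $-1$.

### 2.2 Bounded strategies

A *strategy* assigns an action to each finite history of both players' actions. A *behavioral* strategy may randomize. A strategy is *polynomial-time* if it can be computed in time polynomial in the length of the history.

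An *automaton* for Player II has a finite set $Q$ of states, a start state, an action map $\lambda:Q\to S_{\rm II}$ and a transition map $\tau:Q\times S_{\rm I}\to Q$. In state $q$ it plays $\lambda(q)$, and then it changes state according to Player I's action. Automata are deterministic unless we say otherwise. We assume no connectivity.

### 2.3 Domination and the number of rounds

Let $\mu^r$ be Player I's average payoff in the first $r$ rounds. His *limit of the means* payoff is $\liminf_r\mu^r$. His *$\delta$-discounted* payoff gives weight $(1-\delta)\delta^{r-1}$ to round $r$. For behavioral strategies we take expectations.

A strategy is *dominant* against automata if, against each automaton, no other strategy earns more. In the discounted model, this means that the advantage of any other strategy has limit superior at most zero as $\delta\to1$.

Let $t$ be a nondecreasing function. A strategy *converges in $t(m)$ rounds* if the following holds for every $n$, every $n$-state automaton and every $\alpha>0$.

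- For the limit of the means, $\mu^r$ is at least the limit payoff minus $\alpha$ whenever $r\ge t(n/\alpha)$.
- For discounting, no other strategy does better by more than $\alpha$ whenever $\delta\ge 2^{-1/t(n/\alpha)}$.

### 2.4 Forecasts

In each round our strategy makes a *forecast* $a\in S_{\rm II}$ and plays $\beta(a)$. The round is a *hit* if Player II plays $a$, and a *miss* otherwise. In Matching Pennies the misses are exactly the losses.

A hit takes the automaton from $q$ to $f(q)=\tau(q,\beta(\lambda(q)))$. An unbroken run of hits from $q$ therefore produces the infinite word
$$s(q)=\lambda(q)\,\lambda(f(q))\,\lambda(f^2(q))\cdots.$$
Let $L$ be the set of all finite prefixes of the words $s(q)$, $q\in Q$. A word $x$ is a *fork* if $xb,xb'\in L$ for two different letters $b,b'$.

## 3 Main Results

We start from Theorem 3.4 of [FW94].

**Theorem 3.1 (Fortnow–Whang)** *In Matching Pennies, some polynomial-time strategy is dominant against automata and converges in $m^{O(1)}$ rounds.*

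Our main theorem bounds the total number of misses, in any game.

**Theorem 3.2** *For every stage game there are a constant $\gamma$ and a deterministic polynomial-time strategy $\sigma_{\rm I}$ with the following property. Put*
$$g(n)=2^{\gamma\sqrt{\log(n+4)\,\log\log(n+4)}}.$$
*For every $n$ and every deterministic automaton with $n$ states, $\sigma_{\rm I}$ makes at most $n\,g(n)$ misses, and makes none after round $2n^2g(n)$. In particular, it plays a best reply to Player II's current action in all but $n\,g(n)$ rounds.*

The last miss comes within polynomially many rounds. So the total computation up to that miss is polynomial in $n$, and the strategy does not rely on saving up time over a long history.

One-round best replies need not be optimal in the repeated game. Fortnow and Whang show that Prisoner's Dilemma can require exponentially many rounds [FW94, Theorem 3.3]. In games of Matching Pennies type such replies are optimal, and we obtain the following strengthening of Theorem 3.1.

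**Theorem 3.3** *In every game of Matching Pennies type, $\sigma_{\rm I}$ is dominant against deterministic automata and converges in $m\cdot2^{O(\sqrt{\log m\log\log m})}=m^{1+o(1)}$ rounds. This holds both for the limit of the means and for discounted payoffs.*

Standard examples show that the exponents are the right ones. We include the argument for completeness.

**Theorem 3.4** *In Matching Pennies, fix $n$ and any behavioral strategy for Player I.*

1. *Some $n$-state automaton makes the expected number of losses at least $n/2$.*
2. *Some $n$-state automaton makes the expected round of the last loss at least $n^2/4$. (This round is infinite if the losses never stop.)*
3. *If the strategy is dominant against automata and converges in $t(m)$ rounds for the limit of the means, then $t(2n)>n$.*

Finally, Theorem 3.2 needs the transitions after a miss to be deterministic.

**Theorem 3.5** *In Matching Pennies, for every behavioral strategy of Player I and every large $n$, some probabilistic automaton with at most $n$ states forces $\Omega(n^2)$ expected losses. The automaton uses randomness only in the transitions that follow a loss by Player I.*

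## 4 Proofs of Main Theorems

**Proof of Theorem 3.2:** Fix an automaton with $n$ states. The number $n$ and the set $L$ appear only in the analysis. We first give a subroutine for predicting words of $L$, then define the strategy, and then count its misses.

**Lemma 4.1**

1. *Every contiguous subword of a word of $L$ is in $L$.*
2. *There are at most $n-1$ forks, and each has length less than $n$.*
3. *If $x\in L$ and $|x|\ge2n$, then $x$ shares a suffix of length $n$ with one of its proper prefixes.*

**Proof:** Deleting the first letter of $s(q)$ gives $s(f(q))$. This proves (1).

Let $p_\ell$ be the number of words of length $\ell$ in $L$. Then $p_0=1$ and $p_\ell\le n$. Every word of $L$ extends to a longer one, so $p_{\ell+1}-p_\ell$ is at least the number of forks of length $\ell$. Hence there are at most $n-1$ forks. Every suffix of a fork is a fork by (1), which gives the length bound.

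For (3), let $x$ be a prefix of $s(q)$. There are $i\ge0$ and $d\ge1$ with $i+d\le n$ and $f^i(q)=f^{i+d}(q)$. So $s(q)$ has period $d$ after its first $i$ letters. Since $|x|-d-n\ge i$, the prefix of length $|x|-d$ ends in the same $n$ letters as $x$. □

**The guesser.** The subroutine receives a *query* $x\in L$ and guesses a letter. It is then told an *answer* $b$ with $xb\in L$. It remembers all queries and answers, and guesses as follows.

- On the first query, it guesses a fixed letter.
- If $x$ has been queried before, it guesses the most recent answer to $x$.
- Otherwise, it takes an earlier query having the longest common suffix with $x$, the most recent one in case of a tie, and guesses the answer to that query.

A *thread* is a subsequence of the queries in which each query after the first equals the preceding query followed by its answer. Threads may be interleaved arbitrarily.

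**Lemma 4.2** *If a finite sequence of queries can be partitioned into at most $K$ threads, $K\ge1$, then the guesser errs at most $(k+1)n+2K\log K$ times. It never errs on a query of length at least $2n$ whose proper prefixes have all been queried before.*

**Proof:** Consider an error on a new query $x$, other than the very first query. Let $v$ be the longest common suffix that was used. By Lemma 4.1(1), both the guess and the answer extend $v$ within $L$, so $v$ is a fork.

If $v=x$, charge the error to the fork $v$. A word is new only once, so there are at most $n-1$ such errors. Otherwise $x$ ends in $cv$ for some letter $c$. By the maximality of $v$, it is the first query to end in $cv$. Charge the error to the pair $(c,v)$. There are at most $k(n-1)$ such errors. Including the first query, new queries cause at most $(k+1)n$ errors.

Now consider repeated queries. The *word* of a thread is its last query followed by that query's answer. Let $\kappa(y)$ be the number of threads whose word has prefix $y$. For each $x$, choose one letter $b$ maximizing $\kappa(xb)$, and call every other answer to $x$ *light*. An answer $b$ that is light satisfies $1\le\kappa(xb)\le\kappa(x)/2$. Along a thread $\kappa$ is at most $K$ and never increases, so a thread has at most $\log K$ light answers.

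An error on a repeated query $x$ means that two consecutive answers to $x$ differ. One of the two is light, and we charge the error to it. Each light answer is charged at most twice. This gives at most $2K\log K$ errors.

For the last claim, an error would exhibit a fork of length at least $n$. That fork is $x$ itself if $x$ is repeated. If $x$ is new, it is the suffix $v$, which has length at least $n$ by Lemma 4.1(3). Both cases contradict Lemma 4.1(2). □

**The strategy.** Define thresholds
$$N_0=1,\qquad N_j=(j+1)!\,N_{j-1}\quad(j\ge1).$$

The strategy keeps a single guesser and a growing collection of *tries*. A trie is a finite prefix-closed set of words over $S_{\rm II}$, viewed as a tree with root $\varepsilon$. The *children* of a vertex $x$ are the words $xb$ in the same trie. A vertex without children is a *leaf*. Every other vertex is *inner*, and one of its children is marked as its *favorite*. Vertices in different tries are distinct objects, even if they spell the same word.

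Each trie has a *level* $j\ge1$. For each $j$ there is a *top* trie $R_j$ of level $j$. Every other trie is *attached* to a single non-root vertex of an older trie. For each letter $a\ne b$, a vertex $xb$ in a trie of level $j$ may carry

- one *major* trie with label $a$, of level $j$, and
- one *minor* trie with label $a$, of level $j-1$.

These tries record what happens after the strategy forecasts $a$ at $x$ and sees $b$. Every trie is created as $\{\varepsilon\}$ when first needed. Viewing an attached trie as lying below the vertex that carries it, the whole collection is a finite forest.

The *weight* of a vertex is defined from the bottom of this forest upward. Let $S(x)$ be the sum of the weights of the children of $x$, and let $w(T)$ denote the weight of the root of a trie $T$. Then
$$w(x)=\max\bigl(\{1,\ S(x)\}\cup\{w(T):T\text{ is attached to }x\}\bigr).\tag{1}$$
Weights always refer to the current collection. A vertex $x$ in a trie of level $j$ is *heavy* if $w(x)\ge N_{j-1}$.

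To *revise the favorites*, examine every inner vertex. If its favorite is not heavy and some other child has greater weight, make a child of maximum weight the favorite, breaking ties in a fixed order.

Figure 1 gives the strategy. An *episode* lasts from one visit to START until the next, or forever if there is no next visit. Every vertex of level 1 is heavy, so a trie of level 0 is never requested.

```
START:  T ← R_j for the least j with w(R_j) < N_j

ENTER:  x ← the root of T

PLAY:   If x is a leaf, query the guesser on x and let a be its guess.
        Otherwise let a be the letter such that xa is the favorite of x.
        Forecast a. Let b be Player II's action.

        If x is a leaf:                                  (extension)
            Give the guesser the answer b.
            Add xb to T as the favorite of x.
            If b = a then x ← xb and go to PLAY, else go to START.
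        Else if b = a:
            x ← xb. Go to PLAY.
        Else if xb is not in T:                          (branching)
            Add xb to T. Revise the favorites. Go to START.
        Else if xb is heavy:
            T ← the major trie attached to xb with label a. Go to ENTER.
        Else:
            T ← the minor trie attached to xb with label a. Go to ENTER.
```

*Figure 1: The strategy $\sigma_{\rm I}$. The word $x$ lists Player II's actions since the most recent miss.*

After $r$ rounds the collection has $O(r)$ vertices, and the guesser has stored at most $r$ queries, each of length at most $r$. The whole run can be recomputed from Player II's actions in time polynomial in $r$. So $\sigma_{\rm I}$ is a deterministic polynomial-time strategy.

We will use three properties of the construction.

**(P1)** Each word $xb$ formed in PLAY is in $L$, because the rounds that produced $x$ were consecutive hits. So all vertices spell words of $L$, and all queries and answers are legal.

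**(P2)** Weights never decrease. Creating a trie or making an extension changes no existing weight. A branching increases each weight by at most one: it affects only the vertices above the new leaf, and at each of them only one term of (1) changes, by at most one. A branching also ends the episode. So existing weights and favorites stay fixed during an episode, until the update after its last round.

**(P3)** A heavy favorite is never replaced. Moreover, suppose a forecast is made at an inner vertex $x$ with favorite $xa$ and another child $xb$. If $xb$ is heavy, then so is $xa$. If $xb$ is not heavy, then $w(xb)\le w(xa)$. Both statements hold because, at the time of a forecast, every favorite is heavy or has maximum weight among its siblings.

The next lemma is the only place where we use that transitions after a miss are deterministic.

**Lemma 4.3** *At all times, every weight is at most $n$.*

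**Proof:** Assign to each vertex a *route*, a finite sequence of pairs (forecast, action), as follows.

- The root of a top trie has the empty route.
- A child $xb$ has the route of $x$ followed by $(b,b)$.
- The root of a trie attached to $xb$ with label $a$ has the route of $x$ followed by $(a,b)$.

Let $Q(x)$ be the set of states $q$ such that the automaton, started in $q$ and played against with the forecasts in the route of $x$, produces the actions in that route.

For $q\in Q(x)$, the automaton's next action after this route is determined by $q$. It does not depend on the next forecast. Hence the sets $Q(xb)$ of the children of $x$ are disjoint subsets of $Q(x)$. For the same reason, the root of any trie attached to $xb$ has the set $Q(xb)$.

Each $Q(x)$ is nonempty, since it contains the state at the start of the episode that created $x$. Induction from the bottom of the forest, using (1), now gives $w(x)\le|Q(x)|\le n$. □

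Let $J$ be the least index with $N_J>n$. By Lemma 4.3, only the levels $1,\dots,J$ are ever used.

Call the top tries and the minor tries *heads*. The *cluster* of a head $H$ consists of $H$ and all tries reached from it through major attachments alone. All tries in a cluster have the same level.

**Lemma 4.4** *Let $H$ be a head of level $j$. Then $w(H)<N_j$ whenever $H$ is entered, and $w(H)\le N_j$ at all times. If $H$ is a minor trie attached to $xb$ with label $a$, then $xa$ is a child of $x$ and $w(H)\le2w(xa)$ at all times.*

**Proof:** For a top trie, the bound on entry is the test in START. A minor trie of level $j$ is entered only when $xb$, a vertex of level $j+1$, is not heavy. Then $w(H)\le w(xb)<N_j$. At that time $xa$ is the favorite of $x$, so (P3) also gives $w(H)\le w(xb)\le w(xa)$.

The weight of $H$ changes only in episodes that enter $H$, and by at most one in each. Applying the bounds above to the most recent entry gives $w(H)\le N_j$. For a minor trie it also gives $w(H)\le w(xa)+1\le2w(xa)$. □

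**Lemma 4.5** *Every episode, finite or infinite, contains at most $2(J+1)!$ misses.*

**Proof:** An episode passes through at most one cluster of each level. Inside a cluster of level $j$, follow the weight of the current vertex. It starts below $N_j$, is always positive, and never increases, by (1) and (P2).

Suppose a miss at $x$ leads to a major trie attached to $xb$. Then $xb$ is heavy, so the favorite $xa$ is heavy by (P3). The new current vertex has weight at most
$$w(xb)\le w(x)-w(xa)\le w(x)-N_{j-1}.$$
So there are fewer than $N_j/N_{j-1}=(j+1)!$ such misses in the cluster. Any other miss leaves the cluster or ends the episode. The total is at most $\sum_{j=1}^J(j+1)!\le2(J+1)!$. □

It remains to bound the number of episodes, which we do by counting leaves. The same states may be rediscovered in many tries, and the next two lemmas limit this duplication.

In a weighted rooted tree, define the *spill* $e(x)$ of a vertex as the total weight of its children minus the largest weight of a child. A leaf has spill zero. Suppose that the tree is finite, all weights are at least one, each weight is at least the total weight of that vertex's children, and the root has weight $W$. Then
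$$\sum_x e(x)\le W\log W.\tag{2}$$
To see this, let $w_1\ge w_2\ge\cdots$ be the weights of the root's children. Then $w_i\le W/2$ for $i\ge2$. By induction, the sum is at most $w_1\log w_1+\sum_{i\ge2}w_i(1+\log w_i)\le W\log W$.

Write $m_j=\log N_j$, and note that $m_j\ge m_{j-1}+1$.

**Lemma 4.6** *At any time, let $H$ be a head of level $j$. Let $E$ be the total spill of the vertices in its cluster, each computed in its own trie, and let $P$ be the number of major tries in the cluster. Then*
$$P\le E\le m_j^2\,w(H).$$

**Proof:** Put $\theta=N_{j-1}$. Call a vertex of the cluster *promoted* if it carries a major trie.

Suppose $y=xb$ first receives a major trie, with label $a$. At that time $y$ is heavy. By (P3), the favorite $xa$ is heavy and remains the favorite forever. This has two consequences. First, $y$ never receives a second major trie, so there are exactly $P$ promoted vertices. Second, at no time, earlier or later, is $y$ both heavy and the favorite of $x$, since it would then be the permanent favorite in place of $xa$.

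We claim that
$$S(y)<\theta\quad\text{for every promoted }y.\tag{3}$$
Initially $S(y)=0$. This sum changes only in an episode in which $y$ has been the current vertex. In such an episode, $y$ is the favorite of $x$ from then until the favorites are next revised. Immediately after the change, and before any revision, $y$ is therefore not heavy. So $S(y)\le w(y)<\theta$ at that moment. This proves (3).

Call a vertex of the cluster *dead* if it is promoted or descends, in its own trie, from a promoted vertex. Call the other vertices *live*. Roots of tries are live. By (3), no child of a dead vertex is heavy. Hence the parent of a promoted vertex is live, and the dead vertices form $P$ disjoint subtrees rooted at the promoted vertices.

Arrange the live vertices into one tree as follows. In place of each promoted vertex $y$, put the root of its major trie, and give that root the weight $w(y)$. By (1), this does not lower that root's weight. Every live vertex keeps the same list of child weights, and hence the same spill. The resulting tree satisfies the hypotheses of (2). So the total spill $E_{\rm live}$ of the live vertices satisfies
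$$E_{\rm live}\le w(H)\log w(H)\le m_j\,w(H),$$
where the second step uses Lemma 4.4.

A live vertex with $d\ge1$ promoted children also has a heavy favorite that is not promoted. It thus has at least $d+1$ heavy children, and spill at least $d\theta$. Therefore $P\theta\le E_{\rm live}$. In particular, $P\le E$.

By (3), we may apply (2) to each dead subtree with its root given weight $\theta$. Each has total spill at most $\theta\log\theta=\theta m_{j-1}$. Altogether,
$$E\le E_{\rm live}+P\theta m_{j-1}\le(1+m_{j-1})E_{\rm live}\le m_j^2\,w(H).\qquad□$$

Define $C_0=1$ and $C_j=(k+4)\,m_j^2\,C_{j-1}$.

**Lemma 4.7** *At any time, a head $H$ of level $j$ and all the tries below it have at most $C_j\,w(H)$ leaves in total.*

**Proof:** We use induction on $j$, with $E$ and $P$ as in Lemma 4.6.

The number of leaves in a trie is one plus the sum, over its inner vertices, of the number of children minus one. All weights are at least one, so the term for $x$ is at most $e(x)$. The $P+1$ tries of the cluster therefore have at most $1+P+E\le1+2E$ leaves.

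Every remaining leaf lies in or below a minor trie attached to the cluster. For $j=1$ there are no such tries. For $j>1$, we bound their total weight. Fix an inner vertex $x$ of the cluster and a child $y$ of maximum weight.

- Each child $y'\ne y$ carries at most $k-1$ minor tries, each of weight at most $w(y')$. Together these weigh at most $(k-1)e(x)$.
- A minor trie attached to $y$ with label $a$ weighs at most $2w(xa)$ by Lemma 4.4. Here $xa$ is a child other than $y$, and different labels give different children. Together these weigh at most $2e(x)$.

So the minor tries attached to the cluster have total weight at most $(k+1)E$. They are heads of level $j-1$. By induction and Lemma 4.6, the number of leaves is at most
$$1+2E+(k+1)C_{j-1}E\le(k+4)\,C_{j-1}\,m_j^2\,w(H).\qquad□$$

**Counting the misses.** Apply Lemmas 4.3 and 4.7 to the top tries. At every time, the whole collection has at most
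$$\sum_{j=1}^J C_j\,n\le K:=2C_J\,n$$
leaves.

Creating a trie adds one leaf, and so does a branching. An extension replaces a leaf $x$ by the leaf $xb$, where $x$ is the query and $b$ is its answer. Hence there are at most $K$ branchings. Following each leaf through its extensions also partitions the queries into at most $K$ threads.

An episode ends only with a branching or with an error of the guesser. By Lemmas 4.2 and 4.5, the number of misses up to any time, and therefore in the whole game, is at most
$$2(J+1)!\,\bigl(1+K+(k+1)n+2K\log K\bigr).\tag{4}$$

We have $m_j=\sum_{i=2}^{j+1}\log(i!)=\Theta(j^2\log(j+1))$, and $C_J\le((k+4)m_J^2)^J$. Also $\log n<m_J$. It follows that each of $(J+1)!$, $C_J$ and $\log K$ is $2^{O(J\log(J+1))}$. So (4) is at most $n\cdot2^{O(J\log(J+1))}$.

Since $N_{J-1}\le n$, we have $J^2\log(J+1)=O(\log(n+4))$. This also gives $\log(J+1)=O(\log\log(n+4))$. Multiplying the two estimates and taking square roots,
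$$J\log(J+1)=O\bigl(\sqrt{\log(n+4)\log\log(n+4)}\bigr).$$
Thus (4) is at most $n\,g(n)$ for a suitable constant $\gamma$.

**The last miss.** Suppose a miss occurs at a vertex $x$. If $x$ is inner, it is a fork by (P1), so $|x|<n$. If $x$ is a leaf, each proper prefix of $x$ was queried when it received its first child. Then $|x|<2n$ by Lemma 4.2.

The length of $x$ is the number of hits since the previous miss, or since the start of the game. So the $i$th miss occurs by round $2ni$, and there is none after round $2n^2g(n)$. □ (Theorem 3.2)

**Proof of Theorem 3.3:** Let $V$ be the common value of $u_{\rm I}(\beta(b),b)$. Let $D\ge1$ bound the difference between any two values of $u_{\rm I}$. No strategy earns more than $V$ in any round, and $\sigma_{\rm I}$ earns $V$ on every hit. Against an $n$-state automaton, Theorem 3.2 therefore gives
$$\mu^r\ge V-\frac{D\,n\,g(n)}{r},$$
and a $\delta$-discounted payoff of at least $V-(1-\delta)D\,n\,g(n)$. Dominance follows in both models.

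Put $t(m)=Dm\,g(Dm)$. The convergence conditions are trivial for $\alpha\ge D$. For $\alpha<D$ we have $Dn/\alpha\ge n$, so $t(n/\alpha)\ge Dn\,g(n)/\alpha$. This settles the limit of the means. It also settles the discounted case, because $\delta\ge2^{-1/t}$ implies $1-\delta\le1/t$. □

**Proof of Theorem 3.4:** Choose $z_1,\dots,z_n$ independently and uniformly from Player II's two actions. The *lock* of length $n$ has states $1,\dots,n$, starts in state 1, and plays $z_i$ in state $i$. A win by Player I moves it from $i$ to $\min(i+1,n)$. A loss sends it to state 1.

If with positive probability state $n$ is never reached, then the expectations in (1) and (2) are infinite. Otherwise, let $X_i$ indicate a loss on the first visit to state $i$. The play before that visit does not depend on $z_i$, so $\mathbb E X_i=1/2$.

There are at least $\sum_iX_i$ losses. A loss on the first visit to $i$ ends a run of $i$ rounds, and these runs are disjoint. So the last loss comes no earlier than round $\sum_i iX_i$. The two sums have expectations $n/2$ and $n(n+1)/4$. Averaging over $z$ gives (1) and (2).

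For (3), take the automaton that plays $z_1\cdots z_n$ cyclically and ignores Player I. For some $z$, the expected value of $\mu^n$ is at most zero. A dominant strategy has limit payoff one against this automaton. Taking $\alpha=1/2$ gives $t(2n)>n$. □

**Proof of Theorem 3.5:** Let $\ell=2^d$ be the largest power of two that is at most $n/3$. Take a random lock of length $\ell$, started in state 1. Add one state for every nonempty word of length at most $d$ over Player II's actions. This makes $3\ell-2$ states.

The state $cy$, where $c$ is a letter, plays $c$. After a win by Player I it moves to $y$, or to state 1 of the lock if $y$ is empty. After any loss, in the lock or outside it, the automaton now moves to a fresh uniformly random word of length $d$.

Let $A$ be the number of losses. We may assume $\mathbb EA<\infty$. Each loss begins an *attempt*, which *succeeds* if the next $d$ rounds are wins. Conditional on the past, an attempt succeeds with probability $1/\ell$. So the expected number of successes is $\mathbb EA/\ell$.

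Almost surely the losses stop, so every state of the lock is visited. As before, the first visits to these states produce $\ell/2$ losses in expectation. Between any two such losses there must be a successful attempt. Hence $\mathbb EA/\ell\ge\ell/2-1$. Some fixed choice of the lock then gives $\mathbb EA\ge\ell^2/2-\ell=\Omega(n^2)$. □

## 5 Open Questions

Theorems 3.2 and 3.4 determine the exponent of the number of losses in Matching Pennies, but leave a subpolynomial gap.

- Can a polynomial-time strategy lose only $n(\log n)^{O(1)}$ rounds against every deterministic $n$-state automaton? Can it match the $O(n\log n)$ bound of the halving algorithm?
- Suppose the transitions are deterministic, but each action of the automaton is flipped with a small constant probability. Can an efficient strategy come within a small constant of the best average payoff after $n^{1+o(1)}$ rounds? Our weights count distinct responses exactly, so the present argument does not apply.
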